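# Limits of Axiomatizing Evidence-Sharing with Topological Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Gattinger and Gomes axiomatized logics of virtual group knowledge and evidence-sharing in topological evidence models. We ask how far their results extend when topological distributed knowledge is added to the language. With modalities for individuals and the full group only, the logic of knowledge, belief and sharing remains finitely axiomatizable and decidable, and it has the countable model property. With modalities for all subgroups and at least four agents, no finite set of axiom schemes and truth-preserving schematic rules is complete, even over finite models. Moreover, for each $k\ge1$ there is a formula with one atom and $2k+2$ agents whose smallest model has exactly $\aleph_k$ states.

## 1 Introduction

In relational epistemic logic, distributed knowledge and communication fit together well. Ågotnes and Wáng [1] showed that the $\mathsf{S5}$ logic of distributed knowledge and information-sharing within subgroups is axiomatized by a few reduction laws, which eliminate the dynamic operators. Baltag and Smets [5] treat richer forms of sharing.

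In the topological semantics of fallible knowledge [3], an agent knows a proposition when she has true evidence for it that is consistent with all her other evidence. There are two ways to extend this to groups. *Distributed knowledge* $D_I$, due to Fernández González [7, 2], pools what the members know. *Virtual group knowledge* $K_I$ pools their evidence first, and then applies the definition of knowledge. Neither notion implies the other.

Baltag, Gattinger and Gomes [4] argue that $K_I$ is the notion suited to communication. They axiomatize group evidence with sharing in arbitrary subgroups, and also knowledge and belief of individuals and the full group with sharing in the full group. Both logics are decidable, reduce to their static bases, and are complete for countable models. One of their axioms paraphrases a law about $D_I$, but their languages do not contain this operator. Adding it is a natural next step: the two notions could then be compared within one logic, and the result would include the topological version of [1].

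We show that this step succeeds for the full group and fails for subgroups.

1. With modalities for individuals and the full group only, the logic of $K$, $B$, $D$ and sharing has a *finite complete axiomatization*. It is decidable and has the countable model property (Theorem 6).
2. With all subgroups and at least four agents, there is *no finite axiomatization* by schemes and truth-preserving schematic rules (Theorem 8). This holds already for the language of [1]. It persists if any of the modalities of [4] are added, and if only finite models are allowed.
3. With $2k+2$ agents, a satisfiable formula can require *$\aleph_k$ states* (Theorem 9). For four or more agents, sharing therefore cannot be reduced to the static language (Corollary 10).

Earlier work treats $D_I$ without evidence-sharing [7, 2], or evidence-sharing without $D_I$ [4]. Our first result adapts the representation and unraveling methods of [4]. The third rests on Kuratowski's characterization of the alephs [9], which generalizes a theorem of Sierpiński [12]. Related links between density in products and the cardinals $\aleph_k$ appear in [10]. Diéguez and Fernández-Duque [6] refute the finite model property for a different topological epistemic logic. Modal logics that need very large frames are also known [8], but there the size is forced by quantifying over valuations. Here it is forced by the truth of one formula at one state.

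Section 2 gives the semantics. Section 3 states the results and explains the ideas behind them, and Section 4 lists what remains open. The full proofs are in the appendix.

## 2 Two Kinds of Group Knowledge under Evidence-Sharing

The definitions in this section follow [4].

**Topological prerequisites.** The *join* of a family of topologies is the topology generated by their union. A set is *nowhere dense* if every non-empty open set has a non-empty open subset disjoint from it. Finite unions of nowhere dense sets are nowhere dense, and so is the boundary of an open or closed set.

### 2.1 Evidence, Virtual Knowledge and Distributed Knowledge

**Vocabulary.** Fix a countably infinite set of atoms and a finite set $A$ of $n\ge2$ agents. A *group* is a non-empty subset of $A$. In subscripts we write $a$ for $\{a\}$ and $ab$ for $\{a,b\}$.

**Definition 1 (Topo-E-Models).** A *topo-e-model*, or simply a *model*, is a tuple $\mathfrak M=(X,\Pi_i,\tau_i,[\![\cdot]\!])_{i\in A}$. Each $\tau_i$ is a topology on $X$ (soft evidence), each $\Pi_i\subseteq\tau_i$ is a partition of $X$ (hard evidence), and $[\![p]\!]\subseteq X$ for every atom $p$.

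For a group $I$, let $\Pi_I(x)=\bigcap_{i\in I}\Pi_i(x)$. Let $\tau_I$ be the join of the $\tau_i$ with $i\in I$, and write $\Box_I$ and $\Diamond_I$ for its interior and closure operators.

**Justifications and operators.** An *$I$-justification at $x$* is a $\tau_I$-open dense subset of $\Pi_I(x)$. It is *factive* if it contains $x$. Finite intersections of $I$-justifications at $x$ are again $I$-justifications at $x$. For $P\subseteq X$ we put:

- $x\in[\forall]_IP$ iff $\Pi_I(x)\subseteq P$;
- $x\in B_IP$ iff $P$ includes an $I$-justification at $x$;
- $x\in K_IP$ iff $P$ includes a factive $I$-justification at $x$;
- $x\in D_IP$ iff $\bigcap_{i\in I}U_i\subseteq P$ for some factive $i$-justifications $U_i$ at $x$.

The last clause unfolds Fernández González's definition of $D_I$ as interior in the join of the members' dense-open topologies. In particular $D_i=K_i$. From [4] we have
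$$B_IP=[\forall]_I\Diamond_I\Box_IP=\langle K_I\rangle K_IP,\qquad K_IP=\Box_IP\cap B_IP,$$
where angle brackets denote duals.

**Lemma 2.** For $i\in I$ we have $K_iP\subseteq D_IP\subseteq\Box_IP$. Moreover,
$$\Box_IP\cap\bigcap_{i\in I}B_iQ\ \subseteq\ D_I(P\cup Q).$$

*Proof.* The first two inclusions are immediate. For the third, let $x$ lie in the left side. Choose $U_i\in\tau_i$ with $x\in U_i\subseteq\Pi_i(x)$ and $\bigcap_iU_i\subseteq P$, and choose $i$-justifications $V_i\subseteq Q$ at $x$. The sets $U_i\cup V_i$ are factive justifications, and their intersection lies in $P\cup Q$. ∎

### 2.2 Dynamics: Who Holds Whose Evidence

**Definition 3.** The update $\mathsf{share}_I$ replaces $(\Pi_i,\tau_i)$ by $(\Pi_I,\tau_I)$ for each $i\in I$ and changes nothing else.

**Distributions.** We record the effect of several updates by a map $\sigma$ that sends each agent to the group whose initial evidence she holds. Write $\sigma(I)=\bigcup_{i\in I}\sigma(i)$. Initially $\sigma(i)=\{i\}$. Sharing in $I$ turns $\sigma$ into $\sigma^I$, where $\sigma^I(i)=\sigma(I)$ for $i\in I$ and $\sigma^I(i)=\sigma(i)$ otherwise.

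Let $\Sigma$ be the finite set of *distributions* reachable in this way, and let $\mathfrak M^\sigma$ be the corresponding update of $\mathfrak M$. Unfolding the definitions gives the following.

**Proposition 4.** The operators $[\forall]_I,\Box_I,B_I,K_I$ of $\mathfrak M^\sigma$ are the corresponding operators of the group $\sigma(I)$ in $\mathfrak M$. We have $x\in D_IP$ in $\mathfrak M^\sigma$ iff $P$ includes an intersection of factive $J$-justifications at $x$ in $\mathfrak M$, one for each $J\in\{\sigma(i):i\in I\}$.

**Why $D_I$ is different.** The first four operators depend only on the union $\sigma(I)$, which is why they have reduction laws. The operator $D_I$ also depends on how the evidence is divided among the members. A group can even lose distributed knowledge by sharing evidence internally, as happens in [4, Example 2].

## 3 Logics, Axioms and Lower Bounds

**Definition 5 (Syntax and Semantics).** The full language $\mathcal L$ is given by
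$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\forall]_I\varphi\mid\Box_I\varphi\mid B_I\varphi\mid K_I\varphi\mid D_I\varphi\mid[\mathsf{share}_I]\varphi .$$
The static modalities denote the operators above. The formula $[\mathsf{share}_I]\varphi$ holds at $x$ iff $\varphi$ holds at $x$ after the update. A formula is *static* if it has no sharing modality.

The fragment $\mathcal L_D$ has only the modalities $D_I$ and $[\mathsf{share}_I]$. The fragment $\mathcal L_{i,A}$ has only $K_\alpha$, $B_\alpha$, $D_A$ and $[\mathsf{share}_A]$, where $\alpha$ ranges over the singletons and $A$.

### 3.1 The Logic of Individuals and the Full Group

In $\mathcal L_{i,A}$ we write $D$ for $D_A$.

**Theorem 6.** The system in Table 1 is sound and complete for $\mathcal L_{i,A}$. This logic is decidable, and every satisfiable formula of $\mathcal L_{i,A}$ has a countable model.

| Name | Axioms and rules |
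|---|---|
| Normality | Normal modal logic for every modality |
| Knowledge | $\mathsf{S4}$ for $K_\alpha$ and for $D$ |
| Belief | $K_\alpha\varphi\to B_\alpha\varphi$, $\ B_\alpha\varphi\to\neg B_\alpha\neg\varphi$, $\ B_\alpha\varphi\to B_\alpha K_\alpha\varphi$ |
| Introspection | $B_\alpha\varphi\to K_\alpha B_\alpha\varphi$, $\ \neg B_\alpha\varphi\to K_\alpha\neg B_\alpha\varphi$ |
| (SI) | $B_i\varphi\to K_AB_i\varphi$ |
| (D1) | $K_i\varphi\to D\varphi$ |
| (D2) | $B_A\varphi\to DB_A\varphi$ |
| (D3) | $D\varphi\to\langle B_A\rangle\varphi$ |
| (D4) | $(D\varphi\wedge B_A\varphi)\to K_A\varphi$ |
| (D5) | $(K_A\varphi\wedge\bigwedge_iB_i\varphi)\to D\varphi$ |
| (D6) | $B_A\big((\varphi\wedge\bigwedge_iB_i\psi)\to D(\psi\vee\langle D\rangle\varphi)\big)$ |
| Boolean reduction | $[\mathsf{share}_A]p\leftrightarrow p$, $\ [\mathsf{share}_A]\neg\varphi\leftrightarrow\neg[\mathsf{share}_A]\varphi$ |
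| $K$-reduction | $[\mathsf{share}_A]K_\alpha\varphi\leftrightarrow K_A[\mathsf{share}_A]\varphi$ |
| $B$-reduction | $[\mathsf{share}_A]B_\alpha\varphi\leftrightarrow B_A[\mathsf{share}_A]\varphi$ |
| $D$-reduction | $[\mathsf{share}_A]D\varphi\leftrightarrow K_A[\mathsf{share}_A]\varphi$ |

*Table 1. A proof system for $\mathcal L_{i,A}$.*

The axioms without $D$ come from Stalnaker [13] and from [4], where (D3) is also pointed out. Axioms (D4) and (D5) say that the two kinds of group knowledge agree on whatever the group and all its members believe. Axiom (D6) is a weak symmetry law for $D$ that the group believes.

For two agents, $\mathcal L_{i,A}$ already expresses all the modalities $K_I$, $B_I$, $D_I$ and $[\mathsf{share}_I]$.

### 3.2 Subgroup Sharing: No Finite Axiomatization

Dynamic logics are not closed under uniform substitution, so we must say what a finite proof system is.

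**Definition 7 (Finite Systems).** A *scheme* is a formula that may contain formula variables as well as atoms. Its instances arise by substituting formulas for the formula variables and atoms for the atoms. A *rule* has finitely many schemes as premises and one as conclusion. An axiom is a rule without premises.

A rule is *truth-preserving* if the following holds for each instance and each finite model $\mathfrak M$: whenever the premises are true everywhere in all $\mathfrak M^\sigma$, so is the conclusion. A *finite system* is a finite set of truth-preserving rules.

This covers valid axiom schemes, modus ponens, necessitation and replacement of equivalents. So it covers Table 1 and all the systems of [4]. It does not cover rules with freshness conditions.

Take four distinct agents $a,b,b',c$. For $m\ge1$ let
$$\lambda_m:=[\mathsf{share}_{bb'}][\mathsf{share}_{b'c}]\Big(D_{ab}\,p\to(D_{ab}D_{ac})^m\big((K_{ab}\,p\wedge B_a\,p)\to D_{ab}\,p\big)\Big).$$
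Here we read $K_{ab}p$ as $[\mathsf{share}_{ab}]D_ap$, and $B_ap$ as $\langle D_a\rangle D_ap$. These readings are equivalent to the usual ones, and they put $\lambda_m$ in $\mathcal L_D$.

**Theorem 8.** Let $n\ge4$, and let $\mathcal L'$ be $\mathcal L_D$ with any of the other modalities of $\mathcal L$ added. Every $\lambda_m$ is valid, but each finite system for $\mathcal L'$ proves only finitely many of them. Hence no finite system is complete for all models, for finite models, or for any class in between.

### 3.3 Subgroup Sharing: Formulas That Need Large Models

Fix $k\ge1$, and seat a group $G=\{0,\dots,2k+1\}$ of agents around a table. For $0\le l\le k$, call $C_l=\{2l,2l+1\}$ a *couple* and put $J_l=G\setminus C_l$.

In odd rounds, each couple shares its evidence. In even rounds, each pair $\{2l+1,2l+2\}$ does so, counting modulo $2k+2$. Let $[\mathsf{ring}_k]$ be the string of sharing modalities for rounds $1,\dots,k$, and put
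$$\kappa_k:=\Big(\bigwedge_{i\in G}K_i\,p\ \wedge\ \bigwedge_{l\le k}B_G[\mathsf{share}_{J_l}]D_G\,p\Big)\to[\mathsf{ring}_k]D_G\,p .$$
The antecedent says that everyone knows $p$, and that the group believes $p$ would remain distributed knowledge after a meeting of all but one couple. The consequent says that it remains distributed knowledge after $k$ rounds of talk between neighbours.

**Theorem 9.** Let $k\ge1$ and $n\ge2k+2$.

1. The formula $\kappa_k$ is valid in every model with fewer than $\aleph_k$ states. It is also valid in every model in which each $\tau_i$ has a subbasis of size less than $\aleph_k$.
2. It fails in a model with $\aleph_k$ states, trivial partitions and Alexandroff topologies.

Thus the smallest model of $\neg\kappa_k$ has exactly $\aleph_k$ states.

For $n\ge2k+2$, the size bounds $\aleph_0,\dots,\aleph_k$ therefore give pairwise different logics. With four or more agents, no class of second-countable models determines the full logic. The case $k=2$ says that $\kappa_2$ is valid in all models of size at most $2^{\aleph_0}$ iff the Continuum Hypothesis holds.

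**Corollary 10.** For $n\ge4$, the formula $\kappa_1$ is not equivalent to any static formula of $\mathcal L$. On relational models (Appendix A.1) it is not equivalent to any first-order formula.

### 3.4 Ideas of the Proofs

For Theorem 6 we unravel the canonical model into a tree in which no node is maximal for two agents. This stops the intersection of the agents' knowledge relations from acquiring unintended pairs.

For Theorem 8 we take a finite model built around a long path and delete one pair from one accessibility relation. The resulting structure refutes $\lambda_m$. A fixed rule distinguishes only boundedly many types of points, so we can cut the path without changing the truth of its subformulas. Once cut, the structure is a p-morphic image of a finite model, and so it obeys the rule.

For Theorem 9, the $k$ rounds leave the agents holding exactly the topologies $\tau_{J_0},\dots,\tau_{J_k}$. The consequent then asks for a cover of the $\neg p$-states by $k+1$ sets, each nowhere dense in one of these topologies. The antecedent lets us give these states $k+1$ coordinates. Below $\aleph_k$, Kuratowski's theorem supplies the cover. On $\omega_0\times\dots\times\omega_k$ it can fail to exist.

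## 4 Conclusion

Distributed knowledge can be added to the knowledge-belief logic of [4] while keeping a finite axiomatization, reduction laws and countable models. For the logic of subgroup sharing with at least four agents, adding it destroys all three. Virtual group knowledge is definable in that same logic at no such cost. This gives a mathematical reason for the view of [4] that virtual knowledge fits evidence-sharing better than distributed knowledge does.

Our results leave the case of three agents undecided, and they give no upper bounds for the full language.

**Open Question.** Is validity in $\mathcal L$ decidable? Does every satisfiable formula have a model with fewer than $\aleph_\omega$ states?

## Appendix A: Proofs

### A.1 Relational Models

A *relational model* has, for each agent, a preorder $\le_i$ contained in an equivalence relation $\sim_i$. It is a topo-e-model whose open sets are the up-sets and whose cells are the equivalence classes. Every finite model has this form. A group $J$ has the relations $\le_J=\bigcap_{i\in J}\le_i$ and $\sim_J=\bigcap_{i\in J}\sim_i$.

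A state $x$ is *maximal* for a preorder if $x\le y$ implies $y\le x$. As in [4], the preorder is *max-dense* if every state lies below a maximal one, which is always so in finite models. Write $x\to_Jy$ if $x\sim_Jy$ and $y$ is $\le_J$-maximal. Put $\unlhd_J={\le_J}\cup{\to_J}$.

**Lemma 11.** If $\le_J$ is max-dense, then $B_J$ and $K_J$ are the Kripke boxes of $\to_J$ and $\unlhd_J$. If $\le_i$ is max-dense for all $i\in I$, then $D_I$ is the box of $\bigcap_{i\in I}\unlhd_i$.

*Proof.* The maximal states of $\Pi_J(x)$ form a dense up-set of that cell, and every dense up-set of the cell contains them. So the $\to_J$-successors of $x$ form the least justification at $x$, and its $\unlhd_J$-successors form the least factive one. ∎

Recall that a *p-morphism* is a map $f$ that, for each relation considered, sends the successors of each $x$ onto the successors of $f(x)$. It preserves the truth of modal formulas when valuations are pulled back.

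### A.2 Proof of Completeness and Decidability (Theorem 6)

**Soundness.** The axioms without $D$ are sound by [4]. The operator $D$ is an interior operator, and its reduction law follows from Proposition 4.

Lemma 2 gives (D1), (D4) and (D5). It also gives (D3), since an open neighbourhood of $x$ meets every justification at $x$. Axiom (D2) holds because $B_AP$ is a union of cells $\bigcap_i\Pi_i(x)$.

For (D6), Lemma 2 gives
$$\Box_A\Diamond_AP\cap\bigcap_iB_iQ\ \subseteq\ D(Q\cup\Diamond_AP)\ \subseteq\ D(Q\cup\langle D\rangle P).$$
So the implication inside (D6) can fail only on $P\setminus\Box_A\Diamond_AP$. This set lies in the boundary of a closed set, and is therefore $\tau_A$-nowhere dense.

**The canonical model.** The reduction laws, applied from the inside out, make every formula provably equivalent to a static one. Let $S$ be the canonical Kripke model of the static axioms, with relations $\unlhd_\alpha$, $\to_\alpha$ and $R$ for $K_\alpha$, $B_\alpha$ and $D$.

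**Lemma 12.** There are equivalence relations $\sim_\alpha$ on $S$ and max-dense preorders ${\le_\alpha}\subseteq{\sim_\alpha}$, with sets of maximal states $M_\alpha$, such that:

1. $s\to_\alpha t$ iff $s\sim_\alpha t$ and $t\in M_\alpha$; moreover $\unlhd_\alpha={\le_\alpha}\cup{\to_\alpha}$.
2. $R$ is a preorder, ${\le_A}\subseteq R\subseteq{\le_i}$, and $R\subseteq{\sim_A}\subseteq{\sim_i}$ for all $i$.
3. If $sRt$, then $s\le_At$ or $t\in M_i$ for some $i$.

*Proof.* Let $s\sim_\alpha t$ mean that $s$ and $t$ have the same $\to_\alpha$-successors, and let $M_\alpha=\{t:t\to_\alpha t\}$. By the usual canonical-model arguments, Stalnaker's axioms give the following:

- $\unlhd_\alpha$ is a preorder and $\to_\alpha$ is serial;
- ${\to_\alpha}\subseteq{\unlhd_\alpha}\subseteq{\sim_\alpha}$;
- $s\to_\alpha t\unlhd_\alpha u$ implies $s\to_\alpha u$.

Hence $s\to_\alpha t$ iff $s\sim_\alpha t\in M_\alpha$. It follows that $\unlhd_\alpha$ is max-dense, with $M_\alpha$ as its set of maximal states. It also follows that states with a common $\to_\alpha$-successor are $\sim_\alpha$-related.

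Therefore (SI) gives ${\unlhd_A}\subseteq{\sim_i}$, and so ${\sim_A}\subseteq{\sim_i}$. In the same way (D2) gives $R\subseteq{\sim_A}$. By $\mathsf{S4}$ and (D1), $R$ is a preorder contained in every $\unlhd_i$.

Adapting the representation in [4], put ${\le_i}={\unlhd_i}$ and
$$s\le_At\quad\text{iff}\quad sRt,\ \ s\unlhd_At,\ \text{ and }\ (s\in M_A\Rightarrow tRs).$$
This is a preorder because $M_A$ is a $\unlhd_A$-up-set. If $s\in M_A$ and $s\le_At$, then $t\to_As$, so $t\le_As$. If $s\notin M_A$, then (D3) makes the set $\{\varphi:D\varphi\in s\}\cup\{\psi:B_A\psi\in s\}$ consistent. Any maximal consistent extension $t$ of this set satisfies $s\le_At\in M_A$. So $\le_A$ is max-dense, its maximal states are those of $M_A$, and (2) holds.

To finish (1), suppose that $s\unlhd_At$ but not $s\to_At$. Then neither $s$ nor $t$ is in $M_A$. Choose $\psi\notin t$ with $B_A\psi\in s$. Whenever $D\varphi\in s$, axiom (D4) gives $K_A(\varphi\vee\psi)\in s$, and so $\varphi\in t$. Thus $sRt$, and hence $s\le_At$.

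For (3), suppose that $sRt$ and that $t$ lies in no $M_i$. Choose $\psi_i\notin t$ with $B_i\psi_i\in s$, and let $\psi=\bigvee_i\psi_i$. Whenever $K_A\varphi\in s$, axiom (D5) gives $D(\varphi\vee\psi)\in s$, and so $\varphi\in t$. Thus $s\unlhd_At$. If also $s\in M_A$, then $s$ contains the implication inside (D6). This gives $\langle D\rangle\varphi\in t$ for every $\varphi\in s$, which means $tRs$. ∎

**The tree.** Fix $s_0\in S$. The properties in Lemma 12 and the truth of each modal formula are first-order. We may therefore replace $S$ by a countable elementary substructure containing $s_0$.

We build a countable tree whose nodes are labelled by states of $S$. A node is either unmarked or marked by a single agent. The root is unmarked and has label $s_0$. A node $h$ with label $s$ gets one child with label $t$ for each instance of each row below.

| Row | Condition | Edge is hard for | Edge is soft for | Mark of the child |
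|---|---|---|---|---|
| (a) | $s\sim_\alpha t$ | the agents in $\alpha$ | nobody | none |
| (b) | $s\le_it$ | $i$ | $i$ | $i$ if $t\in M_i$, otherwise none |
| (c) | $s\le_At$ | all | all | the same as $h$ |
| (d) | $sRt$, $t\in M_i$, and $h$ is unmarked or marked $i$ | all | all but $i$ | $i$ |

Let $H_i$ be the set of nodes marked $i$. By induction, their labels lie in $M_i$.

On the tree, let $\sim_i$ be the equivalence relation generated by the $i$-hard edges. An *$i$-step* either follows an $i$-soft edge forwards, or follows it backwards into a parent in $H_i$. Let $\le_i$ be the preorder generated by the $i$-steps. With the valuation taken from the labels, this is a relational model.

An $i$-soft edge whose parent is in $H_i$ comes from row (b) or (c), so its child is in $H_i$ too. Hence every $i$-step from $H_i$ stays in $H_i$ and is reversible. By row (b), every node has an $i$-step into $H_i$. So $\le_i$ is max-dense, with $H_i$ as its set of maximal nodes. By Lemma 11, $D$ is the box of $\bigcap_i\unlhd_i$.

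**Lemma 13.** The labelling is a p-morphism for each $\le_\alpha$ and $\sim_\alpha$, and from $\bigcap_i\unlhd_i$ to $R$.

*Proof.* Rows (a)–(c) give the back conditions for $\le_\alpha$ and $\sim_\alpha$. Lemma 12(2) gives the forth conditions for $\sim_i$ and for forward $i$-steps. For backward $i$-steps, use that the parent's label is $\le_i$-maximal.

In a tree, every walk from $h$ to $h'$ contains each directed step of the simple path from $h$ to $h'$. If $h\sim_Ah'$, all edges on this path are therefore hard for everyone, and so the labels are $\sim_A$-related. If $h\le_Ah'$, each step on the path is an $i$-step for all $i$. A backward step serves only one agent, so all the steps are forward edges from row (c). The labels are then $\le_A$-related.

Now suppose that $h\unlhd_ih'$ for all $i$. Again all edges on the path are hard for everyone. Since $n\ge2$, there is a $j$ with $h'\notin H_j$. Then $h\le_jh'$, so the path consists of $j$-steps. None of them is backward, because such a step would enter the up-set $H_j$. So all of them come from rows (c) and (d), and the labels are $R$-related.

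Finally, let $h$ have label $s$, and let $sRt$. If $h$ is marked $i$, then $t\in M_i$ and row (d) applies. If $h$ is unmarked, Lemma 12(3) shows that row (c) or row (d) applies. In each case the child is a $\unlhd_j$-successor of $h$ for every $j$. ∎

**Proof of Theorem 6.** Both in $S$ and in the tree, $B_\alpha$ and $K_\alpha$ are defined from the boxes of $\le_\alpha$ and $\sim_\alpha$ by the equations of Section 2.1. For $S$ this follows from Lemma 12(1). By Lemma 13, the root satisfies every formula in $s_0$. This proves completeness and the countable model property.

For decidability, consider countable trees whose edges carry labels specifying the $i$-hard edges and the $i$-steps. The relations they generate are definable in monadic second-order logic. So is the statement that these relations form a relational model in which every $\le_i$ is max-dense. By Lemma 11 and Section 2.1, truth of a static formula in such a model is first-order. We have just shown that every satisfiable formula has a model of this kind. The monadic second-order theory of countable trees is decidable [11], so satisfiability is decidable. ∎

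### A.3 Proof That No Finite System Is Complete (Theorem 8)

**Lemma 14.** Every $\lambda_m$ is valid.

*Proof.* Work in the model obtained after the two updates. There $\Pi_c(y)\subseteq\Pi_b(y)$ for all $y$. Let $P=[\![p]\!]$, and suppose that $x\in D_{ab}P$. Choose a factive $a$-justification $U$ and a factive $b$-justification $V$ at $x$ with $U\cap V\subseteq P$.

Put $Y=U\cap\Pi_b(x)$, so that $x\in Y$. At each $y\in Y$, the sets $U$, $\Pi_b(y)$ and $\Pi_c(y)$ are factive justifications for $a$, $b$ and $c$ respectively. Hence $Y\subseteq D_{ab}Y\cap D_{ac}Y$. It therefore suffices to verify the innermost implication throughout $Y$.

Let $y\in Y\cap K_{ab}P\cap B_aP$. Choose neighbourhoods $U'\in\tau_a$ and $V'\in\tau_b$ of $y$, inside the respective cells, with $U'\cap V'\subseteq P$. Choose also an $a$-justification $U''\subseteq P$ at $y$. Then $U\cap(U'\cup U'')$ and $V\cup V'$ are factive justifications at $y$ for $a$ and $b$. Their intersection lies in $(U\cap V)\cup(U'\cap V')\cup U''$, which is a subset of $P$. ∎

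**Pseudo-frames.** A *pseudo-frame* is a set $W$ with arbitrary relations $\le_J,\sim_J,\to_J$ for each group $J$, and $R_{\mathcal J}$ for each non-empty set $\mathcal J$ of groups. A *valuation* assigns a subset of $W$ to each atom and a subset of $W\times\Sigma$ to each formula variable.

Schemes are evaluated at pairs $(w,\sigma)$. The modality $[\mathsf{share}_I]$ moves to $(w,\sigma^I)$. The modalities $\Box_I,[\forall]_I,B_I,K_I,D_I$ keep $\sigma$ fixed and are the boxes of
$$\le_{\sigma(I)},\qquad\sim_{\sigma(I)},\qquad\to_{\sigma(I)},\qquad R_{\{\sigma(I)\}},\qquad R_{\{\sigma(i)\,:\,i\in I\}}.$$

A finite model induces a pseudo-frame with $R_{\mathcal J}=\bigcap_{J\in\mathcal J}\unlhd_J$. We call such pseudo-frames *standard*. By Proposition 4 and Lemma 11, truth at $(w,\sigma)$ is then truth at $w$ in $\mathfrak M^\sigma$.

A pseudo-frame *respects* a rule if every valuation that makes the premises true at all pairs also makes the conclusion true at all pairs. This property passes to images under surjective p-morphisms. If a pseudo-frame respects all rules of a system, then all theorems of the system hold in it.

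**Lemma 15.** Standard pseudo-frames respect all truth-preserving rules.

*Proof.* The point is that a formula variable may depend arbitrarily on $\sigma$. We simulate this dependence by formulas of $\mathcal L_D$.

Given a finite model on $W$, define a model on $W\times\{0,1\}^A$ by
$$(w,e)\le_i(w',e')\quad\text{iff}\quad w\le_iw'\text{ and }e_i=e'_i,$$
and likewise for $\sim_i$. A pair is $\le_J$-maximal iff its first component is. So each induced relation is the old relation combined with agreement on certain bits. The projection to $W$ is therefore a surjective p-morphism.

Pull a given valuation back along this projection. For each agent $j$, let a fresh atom $r_j$ be true where $e_j=1$. Then $D_ir_j\vee D_i\neg r_j$ holds at distribution $\sigma$ iff $j\in\sigma(i)$. So for each $\sigma$, some Boolean combination $\delta_\sigma$ of these formulas holds exactly at distribution $\sigma$.

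For each formula variable $\xi$, let a fresh atom $q_{\xi,\sigma}$ denote the set of states where $\xi$ holds at $\sigma$. Then $\xi$ is true at the same pairs as $\bigvee_\sigma(\delta_\sigma\wedge q_{\xi,\sigma})$. Substitute these formulas into the rule and apply Definition 7. ∎

**The pseudo-frames $\mathfrak F(E)$.** Fix $m$ and let $W=\{y_1,\dots,y_{2m},z,s,t\}$. Call $y_1$ and $y_{2m}$ the *ends*. The other $y$'s are *inner*, and they form the *pairs* $\{y_{2j},y_{2j+1}\}$. Write $[y]$ for the pair containing $y$.

Let $E$ be an equivalence relation on $W$ in which $z,s,t$ are singletons and no class includes a pair. We first define a finite model on $W$. Agent $c$ has ${\sim_c}=E$, and $\le_c$ is the identity. Agents $a$ and $b$ have trivial partitions, and their preorders are given in the table below. Every other agent has the same evidence as $b$.

The relations of a group then depend only on its *kind*. This is $c$ if the group contains $c$, it is $a$ for the group $\{a\}$, it is $b$ if the group contains neither $a$ nor $c$, and it is $ab$ otherwise. The table lists successor sets. Its last three columns are computed from the first two.

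| State | $\le_a\ (=\unlhd_a)$ | $\le_b$ | $\le_{ab}$ | $\unlhd_b$ | $\unlhd_{ab}$ |
|---|---|---|---|---|---|
| inner $y$ | $W$ | $[y],z,s$ | $[y],z,s$ | $[y],z,s,t$ | $[y],z,s,t$ |
| end $y$ | $W$ | $y,t$ | $y,t$ | $y,z,s,t$ | $y,s,t$ |
| $z$ | $W$ | $z,s$ | $z,s$ | $z,s,t$ | $z,s,t$ |
| $s$ | $s,t$ | $z,s$ | $s$ | $z,s,t$ | $s,t$ |
| $t$ | $s,t$ | $t$ | $t$ | $z,s,t$ | $s,t$ |

The maximal states are $s,t$ for kinds $a$ and $ab$, and $z,s,t$ for kind $b$. For kind $c$, the relations $\sim$, $\to$ and $\unlhd$ all equal $E$. We have
$$\unlhd_{ab}\subseteq{\unlhd_a}\cap{\unlhd_b},\qquad\unlhd_c\subseteq\unlhd_a,\qquad{\unlhd_c}\cap{\unlhd_b}=\mathrm{id}.\tag{$*$}$$
So every $R_{\mathcal J}$ is the identity or one of the four relations $\unlhd$, unless the kinds occurring in $\mathcal J$ are exactly $a$ and $b$. In that case
$$R_{\mathcal J}={\unlhd_{ab}}\cup\{(y_1,z),(y_{2m},z)\}.$$

Let $\mathfrak F(E)$ be the pseudo-frame obtained by *deleting the pair $(y_1,z)$* from these last relations. Let $E_m$ be the equivalence relation whose non-trivial classes are $Q_j=\{y_{2j-1},y_{2j}\}$ for $1\le j\le m$.

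**Lemma 16.** $\mathfrak F(E_m)$ refutes $\lambda_m$.

*Proof.* Make $p$ false at $z$ only, and start from the initial distribution. After the two updates, agents $a,b,c$ hold groups of kinds $a,b,c$. So $D_{ac}$ is the box of $E_m$, and $D_{ab}$ is the box of ${\unlhd_{ab}}\cup\{(y_{2m},z)\}$. In particular $D_{ab}p$ holds at $y_1$.

The walk $y_1,y_1,y_2,y_3,\dots,y_{2m}$ uses the relations for $D_{ab}$ and $D_{ac}$ alternately, $m$ times each. At $y_{2m}$, both $K_{ab}p$ and $B_ap$ hold, while $D_{ab}p$ fails. ∎

Call $E$ *split* if there is a map $\chi:\{y_1,\dots,y_{2m}\}\to\{0,1\}$ that is constant on pairs and on $E$-classes, with $\chi(y_1)=1$ and $\chi(y_{2m})=0$.

**Lemma 17.** If $E$ is split, then $\mathfrak F(E)$ is the image of a standard pseudo-frame under a surjective p-morphism.

*Proof.* Add a point $z'$, and put $\chi(z)=0$ and $\chi(z')=1$. The new model has the states $(w,v)$ with $w\in W\cup\{z'\}$ and $v\in\{0,1\}$. We call $v$ the *layer*.

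- Agent $a$ has one cell. Her preorder has a top cluster, formed by the four copies of $s$ and $t$. Below it lie two incomparable clusters, which divide the remaining states according to the parity of $v+\chi(w)$.
- The cells of $b$ are the two layers. Each layer is ordered as in the table, with $z'$ inserted strictly above the inner points and strictly below $z$ and $s$.
- The cells of $c$ are the copies of the $E$-classes and of $\{z'\}$ within each layer. Her preorder is the identity.

The other agents again copy $b$. Map $(z',v)$ to $z$, and every other $(w,v)$ to $w$. We check that successor sets are mapped onto those of $\mathfrak F(E)$.

*Kind $a$.* Each lower cluster maps onto $W\setminus\{s,t\}$, and the top cluster maps onto $\{s,t\}$. Also $\unlhd_a={\le_a}$.

*Kind $b$.* Each cell maps onto $W$, and its maximal states are the copies of $z,s,t$. Any state below $(z',v)$ is also below $(z,v)$. The successors of $(z',v)$ map onto $\{z,s\}$.

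*Kind $ab$.* The cells are the layers. Within a layer, an inner point sees its pair, $s$, and exactly one of $z,z'$. An end sees itself and $t$. Each of $z,z'$ sees itself and $s$. The points $s$ and $t$ see only themselves, and they are the only maximal points.

*Kind $c$.* Here the claim is immediate.

The statements $(*)$ hold in the new model as well. For the second of them we use that $\chi$ is constant on $E$-classes. So only ${\unlhd_a}\cap{\unlhd_b}$ remains to be checked. This relation consists of $\unlhd_{ab}$ and the pairs $((w,v),(z,v))$ with $\chi(w)=0$.

For $z$, $z'$ and the inner points, the image of the $\unlhd_{ab}$-successors already contains $z$. So the extra pairs add $z$ to the image at the copies of $y_{2m}$ and nowhere else. This gives the relation of $\mathfrak F(E)$. ∎

**Lemma 18.** Each truth-preserving rule is respected by $\mathfrak F(E_m)$ for all sufficiently large $m$.

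*Proof.* Suppose the rule has $r$ subschemes. Put $N=2^{r|\Sigma|}$, let $m>4N^2$, and fix a valuation on $\mathfrak F(E_m)$. The *type* of $w$ is the set of pairs $(\theta,\sigma)$ such that the subscheme $\theta$ holds at $(w,\sigma)$. There are at most $N$ types.

There are more than $2N^2$ odd indices $j\le m$. So for some odd $j_1<j_2<j_3$, the ordered pair of types of $(y_{2j-1},y_{2j})$ is the same at all three indices. Define $E'$ by dissolving the class $Q_{j_2}$: its first point joins $Q_{j_1}$, and its second point joins $Q_{j_3}$.

Since the three indices are odd, no class of $E'$ includes a pair. Moreover $E'$ is split: let $\chi$ be $1$ exactly on $y_1,\dots,y_{2j_2-1}$.

The pseudo-frames $\mathfrak F(E_m)$ and $\mathfrak F(E')$ differ only in that some relations are $E'$ instead of $E_m$. For every point, its $E'$-class realizes the same set of types as its $E_m$-class. By induction, each subscheme of the rule is therefore true at the same pairs $(w,\sigma)$ in both pseudo-frames.

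By Lemmas 15 and 17, $\mathfrak F(E')$ respects the rule. So if the premises hold everywhere in $\mathfrak F(E_m)$ under the given valuation, the conclusion does too. ∎

**Proof of Theorem 8.** Take a finite system. By Lemma 18, $\mathfrak F(E_m)$ respects all its rules once $m$ is large enough. By Lemma 16, the system does not prove $\lambda_m$ for any such $m$. Yet $\lambda_m$ is valid by Lemma 14. ∎

### A.4 Proof of the Bound on Model Size (Theorem 9)

We use the following theorem.

**Fact 19 (Kuratowski [9]).** Let $k\ge1$ and $|\Lambda|<\aleph_k$. Then $\Lambda^{k+1}$ is a union of sets $S_0,\dots,S_k$ such that, for each $l$, the set $S_l$ has only finitely many points on each line parallel to the $l$-th axis.

**Lemma 20.** After rounds $1,\dots,k$, the groups held by the members of $G$ are exactly $J_0,\dots,J_k$.

*Proof.* The pairs of round $r$ are the $\{j,j+1\}$ with $j\equiv r-1\pmod2$. We claim that after this round such a pair holds the arc $\{j-r+1,\dots,j+r\}$. This is clear for $r=1$. A pair $\{j,j+1\}$ of round $r+1$ unites the arcs held by $\{j-1,j\}$ and $\{j+1,j+2\}$, which gives $\{j-r,\dots,j+r+1\}$.

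For $r=k$ we obtain all arcs of length $2k$ that start at an even position. These are the groups $J_l$. ∎

By Proposition 4, $[\mathsf{ring}_k]D_Gp$ therefore holds at $x$ iff there are factive $J_l$-justifications $V_l$ at $x$ with $\bigcap_lV_l\subseteq[\![p]\!]$.

**Proof of Theorem 9(1).** Let $x$ satisfy the antecedent of $\kappa_k$. Put $P=[\![p]\!]$, $Z=\Pi_G(x)$ and $T=Z\setminus P$. Call a set *$l$-small* if it is $\tau_{J_l}$-nowhere dense.

*Step 1: it suffices to cover $T$ by sets $N_0,\dots,N_k$, where $N_l$ is $l$-small.* Given such sets, put
$$V_l=\Pi_{J_l}(x)\cap\big(\Box_{J_l}P\cup(X\setminus\Diamond_{J_l}N_l)\big).$$
This is a $J_l$-justification at $x$. It is factive because the members of $J_l$ know $p$ at $x$. The intersection of the $V_l$ lies in $Z$ and misses $T$, so it lies in $P$.

*Step 2: open sets with small traces.* Let $\mathcal U_l$ consist of those $U\in\tau_{C_l}$ for which $U\cap T$ is $l$-small, and let $O_l=\bigcup\mathcal U_l$.

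Suppose that $y\in Z$ satisfies $[\mathsf{share}_{J_l}]D_Gp$. Then $U\cap V\subseteq P$ for some $U\in\tau_{C_l}$ containing $y$ and some $J_l$-justification $V$ at $y$. So $U\cap T$ lies in the $l$-small set $\Pi_{J_l}(y)\setminus V$, and hence $y\in O_l$. By the antecedent, such states $y$ are $\tau_G$-dense in $Z$. Thus $Z\subseteq\Diamond_GO_l$.

For $j\ne l$ we have $\tau_{C_l}\subseteq\tau_{J_j}\subseteq\tau_G$. So $O_l$ is $\tau_{J_j}$-open and $Z\setminus O_l$ lies in its $\tau_{J_j}$-boundary. Hence $Z\setminus O_l$ is $j$-small. It remains to cover $T'=T\cap\bigcap_lO_l$.

*Step 3: coordinates.* Under either size assumption, $O_l$ is the union of at most $\aleph_{k-1}$ members of $\mathcal U_l$. List them, with repetitions if necessary, as $U_{l,\beta}$ for $\beta<\omega_{k-1}$. For $y\in O_l$, let $f_l(y)$ be the least $\beta$ with $y\in U_{l,\beta}$.

Apply Fact 19 to $\Lambda=\omega_{k-1}$, and put
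$$T_l=\{y\in T':(f_0(y),\dots,f_k(y))\in S_l\}.$$
These sets cover $T'$.

*Step 4: $T_l$ is $l$-small.* Let $Y\in\tau_{J_l}$ meet $T_l$. We must find a non-empty open subset of $Y$ that misses $T_l$. First intersect $Y$ with all the $O_j$ for $j\ne l$. The result is still open and non-empty.

Now treat each $j\neq l$ in turn. Let $\beta_j$ be the least value of $f_j$ on the current set $Y$, and replace $Y$ by $Y\cap U_{j,\beta_j}$. This set is non-empty and $\tau_{J_l}$-open, and $f_j$ is constant on it.

At the end, all coordinates except the $l$-th are constant on $Y$. By the choice of $S_l$, the function $f_l$ takes only finitely many values on $T_l\cap Y$. So $T_l\cap Y$ is covered by finitely many $l$-small sets $U_{l,\beta}\cap T$. Hence some non-empty open subset of $Y$ misses $T_l$. ∎

**Proof of Theorem 9(2).** Order $\Omega=\omega_0\times\dots\times\omega_k$ coordinatewise. On $\Omega\times\{0,1\}$, let $(\mathbf t,e)\sqsubseteq(\mathbf t',e')$ mean that either $\mathbf t<\mathbf t'$, or $\mathbf t=\mathbf t'$ and $e\le e'$. Put
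$$X=(\Omega\times\{0,1\})\cup\{u_0,u_1\},\qquad P=[\![p]\!]=X\setminus(\Omega\times\{0\}).$$
Then $|X|=\aleph_k$. All partitions are trivial. For the agent $i=2l+d$, where $d\in\{0,1\}$, let $x\le_iy$ iff one of the following holds:

- $x=y$;
- $y=u_d$;
- $x=(\mathbf t,e)\sqsubseteq(\mathbf t',e')=y$ and $t_l=t'_l$.

This is a partial order with greatest element $u_d$. So every non-empty $\tau_i$-open set is dense.

For any group that includes a couple, $u_0$ and $u_1$ are comparable only with themselves. The order $\le_{J_l}$ divides the other states into disjoint chains, which we call *$l$-lines*. On an $l$-line, all coordinates $t_j$ with $j\ne l$ are fixed, and the order is lexicographic in $(t_l,e)$. The only strict inequalities of $\le_G$ are $(\mathbf t,0)<_G(\mathbf t,1)$. In particular $P$ is $\tau_G$-open and dense.

*The antecedent holds at $u_0$.* The set $\{u_0,u_1\}\subseteq P$ is open for every agent in $G$, so they all know $p$ at both its points. It remains to show that $[\mathsf{share}_{J_l}]D_Gp$ holds throughout $P$. At $u_0$ and $u_1$ it holds because the members of $C_l$ still know $p$ after the update.

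At $(\mathbf t,1)$, let the two members of $C_l$ use their least neighbourhoods as justifications. The intersection of these contains only states $(\mathbf t',e)$ with $t'_l=t_l$. Let the members of $J_l$ use
$$V=\{u_0,u_1\}\cup\{(\mathbf t',e):t'_l>t_l\}\cup\{(\mathbf t',1):t'_l=t_l\}.$$
This set meets each $l$-line in a non-empty final segment, so it is a factive $J_l$-justification. The intersection of these justifications lies in $P$.

*The consequent fails at $u_0$.* Let $V_l$ be any $\tau_{J_l}$-open dense set, for each $l\le k$. Then $V_l$ includes a non-empty final segment of every $l$-line. We choose $t_k,t_{k-1},\dots,t_0$ in this order, by the cofinality argument familiar from the Tychonoff plank.

Suppose that $t_k,\dots,t_{l+1}$ have been chosen. The $l$-lines with these coordinates are indexed by $\prod_{j<l}\omega_j$, so there are fewer than $\aleph_l$ of them. Since $\omega_l$ is regular, we can choose $t_l$ beyond the starting points of all their final segments. Then $(\mathbf t,0)\in V_l$, whatever the remaining coordinates are.

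In the end $(\mathbf t,0)$ lies in every $V_l$ but not in $P$. ∎

**Proof of Corollary 10.** Take the model just constructed for $k=1$, and give trivial evidence to any further agents. Take a countable elementary substructure containing $u_0$ and $u_1$. By Theorem 9, $\kappa_1$ fails at $u_0$ in the large model and holds there in the small one. So it has no first-order equivalent.

In both models every $\le_i$ has a greatest state. Hence $\unlhd_i={\le_i}$, and $D_I=\Box_I$ by Lemma 11. Each static formula therefore has a single first-order translation that is correct in both models, and so it cannot distinguish them at $u_0$. ∎
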